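# How many dimensions do Transformers need to approximate sequence-to-sequence functions uniformly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun et al. (2020) showed that Transformers with two heads of size one and four hidden neurons per block approximate continuous permutation equivariant functions of $d$-dimensional tokens in $L^p$, $p<\infty$, at a fixed sequence length. We determine what it costs to be accurate on *every* input of *every* length. For Transformers with one head of size one and one hidden neuron per block, the minimum embedding dimension for this stronger property is **exactly $2d$**. Fixing the length $n\ge3$ saves at most one dimension. Wide feed-forward layers also save at most one dimension on long sequences, provided the total size of the heads is less than $d$. In particular, the theorem of Yun et al. fails at $p=\infty$ in its original architecture. The lower bounds hold at arbitrary depth. They come from equivariant topology, applied to the fact that two tokens which have merged can never be separated again.

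## 1 Introduction

The universal approximation theorem of Yun et al. (2020) says that a narrow, deep Transformer can approximate any continuous permutation equivariant sequence-to-sequence function. The guarantee has two limitations. The error is an integral, so the network may be entirely wrong on a set of small volume. In their construction this set includes all sequences with a repeated token. Also, the network depends on the sequence length.

Later work removed these limitations by embedding the $d$-dimensional tokens in a larger space $\mathbb R^D$. Is the larger space necessary? If so, how large must it be? A natural strategy keeps the input in $d$ coordinates, accumulates the output in $d$ more, and uses further coordinates for intermediate results. Can the network do without this workspace? Can it go further and gradually overwrite the input with the output?

We show that the workspace is unnecessary, and that narrow Transformers gain essentially nothing by overwriting.

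### 1.1 Summary of our contributions

- With $D=2d$, one head of size one and one hidden neuron per block suffice for uniform approximation by a single network over all lengths. For this architecture, $2d$ is optimal for every $d$ (Theorem 2).
- At any fixed length $n\ge3$, Transformers with $h$ heads of size $m$ and $r$ hidden neurons need $D\ge 2d-\max(hm,r)$. Networks that keep distinct tokens distinct need exactly $2d$, whatever their width (Theorem 4(a)).
- If $hm<d$ and $n$ is large, then $D\ge2d-1$ is necessary even when the feed-forward layers are arbitrary continuous token-wise maps (Theorem 4(b)).

### 1.2 Related works & notation

**Universal approximation by Transformers.** Kajitsuka and Sato (2024) and Cheng et al. (2025) reduce the attention needed for $L^p$ approximation. Alberti et al. (2023) obtain uniform approximation with an embedding dimension that grows with $n$. The results closest to ours are compared below; all use heads of size one.

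| | Norm | Lengths | Heads | Hidden neurons | Dimension |
|---|---|---|---|---|---|
| Yun et al. (2020) | $L^p$ | fixed | $2$ | $4$ | $d$ |
| Furuya et al. (2024) | uniform | all | $d$ | unbounded | $4d$ |
| de Feo (2026), with positional encodings | uniform | fixed | $1$ | $1$ | $2d+3$ |
| This paper | uniform | all | $1$ | $1$ | $2d$, optimal |

Furuya et al. leave the reduction of the number of heads open. We use their formulation of length-independent targets and their Stone–Weierstrass strategy. We also use the approximation of flows by residual networks (Li et al., 2023). Computing in registers that are already occupied is in the spirit of Ben-Or and Cleve (1992).

**Minimum width.** Hanin and Sellke (2017) prove that input plus output dimension is a sufficient width for ReLU networks. Hwang (2023) and Chu and Weinkove (2026) give topological lower bounds, and Zhou et al. (2026) study residual networks with one hidden neuron. These works concern a single input vector, whereas our obstructions come from permuting tokens within a sequence. Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension of set models with one pooling step. We allow arbitrarily many attention layers.

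**Topological tools.** We use the Borsuk–Ulam theorem, polynomial multiplication as a nonsingular bilinear map (an idea going back to Hopf), and two results on configuration spaces stated in Appendix B. The hierarchical configurations in Lemma 5 follow Gromov (2003) and Blagojević and Sadovek (2023). We use their scales to carry a message that attention cannot read.

**Notation.** Let $\Omega=[0,1]^d$, and let $\mathcal P$ be the compact space of probability measures on $\Omega$ with the weak topology. A sequence $X\in\Omega^n$ is a matrix with columns $x_i$ and empirical measure $\mu_X$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm. From now on $p$ denotes a prime.

Let $V_k(q)$ be $\mathbb R^{k\times q}$ modulo the matrices whose columns are all equal, and let $[Z]$ denote the class of $Z$. This space has dimension $k(q-1)$, and column permutations act on it.

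If a $p$-group acts freely on a space, the *Euler class* of a representation is the mod $p$ Euler class of the associated bundle over the quotient. It is multiplicative under direct sums. It vanishes if there is a nowhere-zero equivariant map to the representation.

## 2 Transformer networks

A block acts on $Z\in\mathbb R^{D\times n}$ by applying the following two layers in turn:

$$\mathrm{Attn}(Z)=Z+\sum_{i=1}^hW_O^iW_V^iZ\,\sigma\big[(W_K^iZ)^TW_Q^iZ\big],$$

$$\mathrm{FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+b_1\mathbf 1^T)+b_2\mathbf 1^T.$$

Here $\sigma$ is the column-wise softmax, $W_V^i,W_K^i,W_Q^i,(W_O^i)^T\in\mathbb R^{m\times D}$, and $W_1,W_2^T\in\mathbb R^{r\times D}$. Our lower bounds hold unchanged if the queries have biases. Define

$$\mathcal T_D^{h,m,r}=\{X\mapsto R\,\Phi(EX):\ E\in\mathbb R^{D\times d},\ R\in\mathbb R^{d\times D},\ \Phi\text{ a composition of blocks}\}.$$

The class of Yun et al. is the case $D=d$, $E=R=I$. Adding an unused coordinate shows that $\mathcal T_D^{h,m,r}\subseteq\mathcal T_{D+1}^{h,m,r}$.

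An *in-context function* is a continuous map $F:\Omega\times\mathcal P\to\mathbb R^d$. It acts on sequences of all lengths by $f_F(X)_{:,i}=F(x_i,\mu_X)$.

A Transformer has the same form. Number its layers $1,\dots,L$, counting the two kinds separately, and put $\Phi_0(x,\mu)=Ex$. If layer $k$ is feed-forward, apply it to $\Phi_{k-1}$ to get $\Phi_k$. Otherwise, with $z=\Phi_{k-1}(x,\mu)$ and $z'=\Phi_{k-1}(x',\mu)$, put

$$\Phi_k(x,\mu)=z+\sum_{i=1}^hW_O^iW_V^i\frac{\int z'\,e^{\langle W_K^iz',W_Q^iz\rangle}\,d\mu(x')}{\int e^{\langle W_K^iz',W_Q^iz\rangle}\,d\mu(x')}.\tag{1}$$

After $k$ layers, token $i$ equals $\Phi_k(x_i,\mu_X)$. The following elementary facts are proved in Appendix A.

**Claim 1.**

(a) *Let $a$ and $b$ be continuous maps from a compact metric space to $\Omega\times\mathcal P$ and $\mathbb R^d$, respectively. If $b$ is constant on the fibres of $a$, then $b=F\circ a$ for an in-context function with $\max\|F\|_\infty=\max\|b\|_\infty$. In particular, every continuous permutation equivariant $f:\Omega^n\to\mathbb R^{d\times n}$ is the restriction of some $f_F$.*

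(b) *The maps $\Phi_k$ of a network $g$ are continuous, and*
$$\sup_n\sup_{X\in\Omega^n}\|g(X)-f_F(X)\|_\infty=\max_{\Omega\times\mathcal P}\|R\Phi_L-F\|_\infty.$$

(c) *If $\Phi_k(x,\mu)=\Phi_k(x',\mu)$, then the same holds at all later layers.*

## 3 Narrow Transformers become uniformly universal at dimension $2d$

Call a class *uniformly universal* if, for every in-context function $F$ and every $\epsilon>0$, it contains a network $g$ with

$$\|g(X)-f_F(X)\|_\infty\le\epsilon\qquad\text{for all }n\ge1\text{ and all }X\in\Omega^n.$$

**Theorem 2.** *For every $d\ge1$, the class $\mathcal T_D^{1,1,1}$ is uniformly universal if and only if $D\ge2d$. More precisely:*

(a) *$\mathcal T_{2d}^{1,1,1}$ is uniformly universal.*

(b) *If $D<2d$, and either $hm<d$ or $d=1$, then $\mathcal T_D^{h,m,1}$ is not.*

Part (a) gives uniform versions of both approximation theorems of Yun et al.

**Corollary 3.** *Let $f:\Omega^n\to\mathbb R^{d\times n}$ be continuous and let $\epsilon>0$. There are $g\in\mathcal T_{2d}^{1,1,1}$ and a positional encoding $P\in\mathbb R^{d\times n}$ such that $\|g(X+P)-f(X)\|_\infty\le\epsilon$ on $\Omega^n$. If $f$ is permutation equivariant, one can take $P=0$.*

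The next theorem treats a fixed length and wider layers. Say that $g$ *fails* on $f$ if $\|g(X)-f(X)\|_\infty\ge1$ for some $X\in\Omega^n$. For targets with entries in $[-1,1]$, this means that $g$ is no more accurate than the zero function. Call $g$ *non-merging* if, on every $X\in\Omega^n$, distinct input tokens remain distinct in the last hidden layer.

**Theorem 4.** *In each case below there is a continuous permutation equivariant $f:\Omega^n\to[-1,1]^{d\times n}$ with the stated property.*

(a) *Let $n\ge3$. Every $g\in\mathcal T_D^{h,m,r}$ with $D+\max(hm,r)<2d$ fails on $f$. So does every non-merging network with $D<2d$, for any $h,m,r$.*

(b) *Let $d\ge2$ and $n\ge n_0(d)$, where $n_0(d)=\exp(O(d^2\log d))$. Every $g\in\mathcal T_D^{h,m,r}$ with $hm<d$ and $D\le2d-2$ fails on $f$. This remains true if the feed-forward layers are replaced by arbitrary continuous token-wise maps.*

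Thus the architecture $(h,m,r)=(2,1,4)$ of Yun et al. needs dimension $2d-1$ or $2d$ when $d\ge3$ and $n\ge n_0(d)$. With its original dimension $D=d$, it fails at every length $n\ge3$ once $d\ge5$. Theorem 4 is proved in Appendix C.

### 3.1 A key step: a message that narrow attention cannot read

If all tokens of a context have the same keys, then (1) adds the same vector to every query token. We build a family of contexts, called clouds, that all carry the same message $c$. The family has enough symmetry that each narrow attention layer must give equal keys to all the tokens of some member.

**Lemma 5.** *Let $d\ge2$, let $p$ be prime, and let $q=p^j$ with $j\ge1$. There are a $p$-group $H$ of permutations of $\{1,\dots,q\}$, a connected finite complex $C$ with a free $H$-action, and a continuous map $Y:[1,2]^j\times C\to\Omega^q$, equivariant in its second argument, such that:*

1. *The unordered set of columns of $Y(c,\tau)$ determines $c$.*
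2. *The Euler class of $V_{d-1}(q)$ in $H^*(C/H;\mathbb F_p)$ is nonzero.*
3. *For $p=2$, $C$ is a closed manifold of dimension $(d-1)(q-1)$.*

The proof is in Appendix B. When $hm<d$, the keys of the cloud tokens, stacked over the heads, give an equivariant map to $V_{d-1}(q)$. Property 2 forces this map to have a zero.

### 3.2 Proof of the universal approximation theorem (Theorem 2(a))

Write tokens in $\mathbb R^{2d}$ as $z=(x,y)$. Take $Ex=(x,0)$ and $R(x,y)=y$. No layer will change $x$, so our networks are non-merging.

Consider length-preserving maps on sequences of all lengths that are bounded and Lipschitz on each set $\{\|Z\|_\infty\le B\}$, with constants independent of $n$. Let $\mathcal C$ consist of those that are, on each such set, uniform limits of compositions of $(1,1,1)$-blocks. Here convergence is also uniform in $n$. The class $\mathcal C$ is closed under composition, because on suitable bounded sets

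$$\|g_2g_1-T_2T_1\|\le\|g_2-T_2\|+\mathrm{Lip}(T_2)\,\|g_1-T_1\|.$$

Fix an output coordinate $y_k$.

**Step 1. Feed-forward layers rescale $y_k$.** For $\theta\in\mathbb R^d$, let $M_\theta$ be the token-wise map $y_k\mapsto e^{\langle\theta,x\rangle}y_k$. It is the time-one flow of $\dot y_k=b(z)$, where $b(z)=\langle\theta,x\rangle y_k$.

Fix $B$, and take a compact neighbourhood of the trajectories starting in $[-B,B]^{2d}$. On it, approximate $b$ uniformly by a finite sum $\tilde b(z)=\sum_ia_i\mathrm{ReLU}(\langle v_i,z\rangle+c_i)$, using the density of such sums among continuous functions (Leshno et al., 1993). By Grönwall's inequality, the flow of $\tilde b$ approximates that of $b$.

Now apply the updates
$$y_k\mapsto y_k+N^{-1}a_i\mathrm{ReLU}(\langle v_i,z\rangle+c_i)$$
one after another. Each is a block with one neuron and zero attention. Together they add $N^{-1}\tilde b(z)+O(N^{-2})$ on bounded sets. Since $\tilde b$ is Lipschitz, $N$ repetitions converge uniformly to its flow as $N\to\infty$. Hence $M_\theta\in\mathcal C$.

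**Step 2. Conjugation creates products and averages.** Let $\mathcal A$ be the linear span of the functions

$$e^{\langle\theta_0,x\rangle}\prod_{i=1}^s\int e^{\langle\theta_i,x'\rangle}\,d\mu(x'),\qquad s\ge0.\tag{2}$$

For $\psi\in\mathcal A$, let $S_\psi$ add $\psi(x_i,\mu_X)$ to coordinate $y_k$ of token $i$. Put
$$\mathcal V=\{\psi\in\mathcal A:\ S_{t\psi}\in\mathcal C\text{ for all }t\in\mathbb R\}.$$
This is a vector space, since $S_\psi S_{\psi'}=S_{\psi+\psi'}$. It contains the constants, by use of the bias $b_2$.

Let $A$ add the mean of $y_k$ over the sequence to coordinate $y_k$ of every token. Its inverse subtracts half of the mean. Both maps are attention layers with one head of size one and $W_K=W_Q=0$. Writing $\bar\psi(\mu)=\int\psi(x',\mu)\,d\mu(x')$, we have the exact identities

$$A\,S_\psi\,A^{-1}=S_{\psi+\bar\psi},\qquad M_\theta\,S_\psi\,M_{-\theta}=S_{e^{\langle\theta,x\rangle}\psi}.$$

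So $\mathcal V$ is closed under averaging and under multiplication by exponentials. Starting from $1$ and alternating these operations produces every function (2). Therefore $\mathcal V=\mathcal A$.

**Step 3. Density.** The space $\mathcal A$ is an algebra containing the constants. It separates the points of $\Omega\times\mathcal P$, because a compactly supported measure is determined by its moment generating function. By Stone–Weierstrass, each coordinate $F_k$ is within $\epsilon/2$ of some $\psi_k\in\mathcal A$. Compose the corresponding $d$ maps $S_{\psi_k}$, one for each output coordinate, and approximate the result within $\epsilon/2$. ∎

The proof applies to any compact token domain. With outputs in $\mathbb R^{d'}$, it uses dimension $d+d'$.

*Proof of Corollary 3.* The equivariant case follows from Claim 1(a). In general, let the $i$-th column of $P$ be $2i\mathbf 1$. Different positions now occupy disjoint cubes, so $(x_i+2i\mathbf 1,\mu_{X+P})$ determines $i$ and $X$. Apply Claim 1(a) and Theorem 2(a) on a cube containing all these cubes. ∎

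## 4 Proof of Theorem 2(b): neither layer can save a dimension

Until Section 4.4, assume $d\ge2$, $hm<d$ and $r=1$. By adding unused coordinates, we may take $D=2d-1$.

We follow the difference of two tokens through the network and attach a parity to each layer. For an accurate network, these parities must sum to one. We then show that each of them is zero, for a different reason for each kind of layer.

### 4.1 The target and the parity

The task is to evaluate a polynomial whose coefficients are stored in the context. Let $\Pi$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most two, and let

$$Q=\{(x,x',\varphi)\in\Omega\times\Omega\times\Pi:\ |\varphi(x)-\varphi(x')|=1\}.$$

Let $o$ be the centre of $\Omega$. Let $W=S^{d-1}\times S^{d-1}$, with the involution $(u,w)\mapsto(-u,-w)$. Define $\iota:W\to Q$ by

$$\iota(u,w)=\big(o+u/4,\ o-u/4,\ x\mapsto2\langle u,x-o\rangle w\big).$$

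The involution exchanges the two points and fixes the polynomial.

We also need triples of points. For $(u,w,u',w')\in W^2$, put
$$x_1=o+u/4,\qquad x_2=o,\qquad x_3=o+u'/8.$$
These points are distinct, so evaluation at them maps $\Pi$ onto $\mathbb R^{3d}$. Hence the polynomial $\varphi$ of least coefficient norm with values $w,0,w'$ at $x_1,x_2,x_3$ depends continuously on the data. Define $\iota_1,\iota_3:W^2\to Q$ by $\iota_i=(x_i,x_2,\varphi)$. In $Q$ there are homotopies

$$\iota_1\simeq\iota\circ\mathrm{pr}_1,\qquad\iota_3\simeq\iota\circ\mathrm{pr}_2.\tag{3}$$

For $\iota_1$, first move $\varphi$ linearly to $\langle u,x-o\rangle w/|x_1-x_2|$. Then, keeping this formula, slide $x_2$ to $o-u/4$. The difference of the two values stays equal to $w$. For $\iota_3$, do the same with $u',w'$, sliding the points to $o\pm u'/4$.

Choose a cube $\Pi_0\subset\Pi$ containing all polynomials used in these maps and homotopies. Let $Q_0$ be the part of $Q$ where $\varphi\in\Pi_0$. Identify $\Pi_0$ with $[1,2]^j$ and apply Lemma 5 with $p=2$. Let $\mu(\varphi,\tau)$ be the empirical measure of $Y(\varphi,\tau)$. By Claim 1(a), there is an in-context function with

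$$F(x,\mu(\varphi,\tau))=\varphi(x)\qquad(x\in\Omega,\ \varphi\in\Pi_0,\ \tau\in C).$$

Suppose the class is uniformly universal. By Claim 1(b), some network satisfies $|R\Phi_L-F|\le1/3$ everywhere. On $Q_0\times C$, put

$$\Delta_k=\Phi_k(x,\mu(\varphi,\tau))-\Phi_k(x',\mu(\varphi,\tau)).$$

The vector $R\Delta_L$ is within $2/3$ of a unit vector. So by Claim 1(c), no $\Delta_k$ has a zero. The maps $\gamma_k(u,w,\tau)=\Delta_k(\iota(u,w),\tau)$ are odd in $(u,w)$ and $H$-invariant in $\tau$. Except in Section 4.2, we fix $\tau=\tau_0$.

For nowhere-zero odd maps $\gamma,\gamma':W\to\mathbb R^{2d-1}$, define $J(\gamma,\gamma')\in\mathbb F_2$ as follows. Odd maps are sections of a bundle of rank $2d-1$ over $W/\pm$. Pull this bundle back to the $(2d-1)$-manifold $(W/\pm)\times[0,1]$. Then $J$ is its relative mod $2$ Euler number, with boundary sections $\gamma$ and $\gamma'$.

Equivalently, $J$ counts the antipodal pairs of zeros of any odd homotopy from $\gamma$ to $\gamma'$ whose zeros are transverse. It is additive under concatenation, and it vanishes if there is an odd homotopy without zeros.

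**Lemma 6.** $\sum_{k=1}^LJ(\gamma_{k-1},\gamma_k)=1$.

*Proof.* We have $\gamma_0=Eu/2$, so $E$ is injective. Since $|R\gamma_L-w|<1$ for every unit vector $w$, the matrix $R$ is onto. Let $R^+$ be a right inverse. The segment from $\gamma_L$ to $R^+w$ avoids zero, as one sees by applying $R$. Hence the sum equals $J(Eu,R^+w)$.

Perturb the two injective matrices slightly so that $[E\ \ R^+]:\mathbb R^{2d}\to\mathbb R^{2d-1}$ is onto. This does not change $J$. The kernel is now a line, and both components of a generator are nonzero. So $(1-t)Eu+tR^+w$ has exactly one antipodal pair of zeros, and they are transverse. ∎

### 4.2 Self-attention layers have parity zero

**Lemma 7.** *If layer $k$ is an attention layer, then $J(\gamma_{k-1},\gamma_k)=0$.*

*Proof.* Stack the keys of the $q$ cloud tokens at this layer into an $hm\times q$ matrix, and add zero rows to make $d-1$ rows. Its class defines a map $\kappa:W\times C\to V_{d-1}(q)$. This map is even in $(u,w)$ and $H$-equivariant in $\tau$. Consider

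$$\big((1-t)\gamma_{k-1}+t\gamma_k,\ \kappa\big):\ W\times[0,1]\times C\to\mathbb R^{2d-1}\oplus V_{d-1}(q).$$

Where $\kappa=0$, the vector added in (1) does not depend on $z$, so $\gamma_k=\gamma_{k-1}\neq0$. The displayed equivariant map therefore has no zero. Its Euler class on $(W/\pm)\times[0,1]\times C/H$, relative to $t\in\{0,1\}$, vanishes.

This class is the product of the relative Euler class of the first component and the absolute Euler class of the second. By Lemma 5, the second factor is pulled back from the nonzero top class of the closed connected manifold $C/H$. By the Künneth formula, the product evaluates on the fundamental class as the first factor does on the slice $\tau=\tau_0$. That value is $J(\gamma_{k-1},\gamma_k)$. ∎

### 4.3 Feed-forward layers have parity zero

**Lemma 8.** *If layer $k$ is a feed-forward layer with one neuron, then $J(\gamma_{k-1},\gamma_k)=0$.*

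*Proof.* Suppose $J=1$. The layer is $z\mapsto z+a\,\mathrm{ReLU}(\langle b,z\rangle+b_1)+b_2$, necessarily with $a\ne0$. Choose linear coordinates in which $a$ is the last basis vector. On $Q_0$ we can then write

$$\Delta_{k-1}=(v,s),\qquad\Delta_k=(v,s'),\qquad v\in\mathbb R^{2d-2}.$$

Both $s$ and $s'$ are nonzero wherever $v=0$. So for signs $\alpha,\beta$, the map
$$\big(v,\ \min(\alpha s,\beta s')\big)$$
has no zero. Normalize it to get $\theta_{\alpha\beta}:Q_0\to S^{2d-2}$. Its value is the north pole exactly when $v=0$ and $s,s'$ have signs $\alpha,\beta$. Let $N_{\alpha\beta}$ be the mod $2$ degree of $\theta_{\alpha\beta}\circ\iota$.

To compute these degrees, perturb $(v,s,s')\circ\iota$ to a smooth odd map for which $v$ is transverse to zero. This is possible because the involution is free, and a small perturbation changes neither $J$ nor the degrees. Then $N_{\alpha\beta}$ counts the zeros of $v$ with signs $\alpha,\beta$. We obtain three relations modulo $2$.

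- By oddness, $N_{--}=N_{++}$.
- The homotopy $(v,(1-t)s+ts')$ has one transverse zero for each zero of $v$ with opposite signs. Hence $N_{+-}=J=1$.
- The sum $N_{++}+N_{+-}$ counts the antipodal pairs of zeros of $v$. It is thus the Euler number of the bundle over $W/\pm$ whose sections are the odd maps $W\to\mathbb R^{2d-2}$. This number is zero, because $(u,w)\mapsto u\in\mathbb R^d\subseteq\mathbb R^{2d-2}$ is a nowhere-zero section.

Therefore $N_{--}=N_{+-}=1$. By (3), the map

$$(\theta_{--}\circ\iota_1,\ \theta_{+-}\circ\iota_3):W^2\to S^{2d-2}\times S^{2d-2}$$

is homotopic to a product of two maps of odd degree, so it is onto. Take a point sent to the pair of north poles.

At this point, the hidden states of $x_1,x_2,x_3$ entering the layer lie on one line parallel to $a$. Their last coordinates $t_i$ before the layer and $t_i'$ after it satisfy

$$t_1<t_2<t_3,\qquad t_2'>\max(t_1',t_3').$$

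On such a line, however, $t'$ is an affine function of $t$ plus the ReLU of an affine function of $t$. It is therefore convex, a contradiction. ∎

Lemmas 7 and 8 contradict Lemma 6. This proves Theorem 2(b) for $d\ge2$.

### 4.4 The case $d=1$

Let $D=1$ and use sequences of length one. Let the target be the piecewise linear function with values $0,2,1,3$ at $0,\frac13,\frac23,1$. Suppose a network has error less than $1/2$, and write $z_k(x)=\Phi_k(x,\delta_x)$.

Two inputs whose target values differ by at least $1$ cannot have the same hidden state. So $z_k(0)$ lies outside the interval $z_k([\frac13,1])$, and $z_k(1)$ lies outside the interval $z_k([0,\frac23])$. Also $z_k(\frac13)\ne z_k(\frac23)$. It follows that the four values $z_k(0),z_k(\frac13),z_k(\frac23),z_k(1)$ are either strictly monotone or have alternating increments.

Each layer is a convex or concave function on $\mathbb R$, since attention on one token is linear. Such a function cannot turn four monotone values into alternating ones. The values are monotone for $k=0$, hence for all $k$, and hence at the output. But an output with error less than $1/2$ must first increase and then decrease. ∎

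## 5 Discussion

For the narrowest Transformer, uniform accuracy over all lengths requires exactly as many coordinates as the input and output have together. The construction uses attention only to take averages. Theorem 2(b) shows that, with one neuron per block, no attention of total size below $d$ does better.

Several questions remain open. A gap of one dimension remains for $(1,1,1)$-blocks at a fixed length $n\ge3$, and for $r\ge2$ and $hm<d$ over all lengths. When $hm\ge d$, which includes the common choice $hm=D$, our results only show that an accurate network with $D<2d$ must merge distinct tokens. The lower bounds rely on permutation equivariance and do not cover positional encodings. Finally, Theorem 2(a) gives no bound on depth.

## A Proof of Claim 1

(a) By compactness, $a$ is a quotient map onto its closed image. So $b$ descends to a continuous function on that image, and Tietze's theorem extends each coordinate with the same bound. If $f$ is equivariant, its first output column depends only on $(x_1,\mu_X)$. Apply the preceding argument to this column. Equivariance then gives $f=f_F$ on the other columns.

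(b) The integral of a jointly continuous function on a compact domain depends continuously on both the parameters and the measure. The denominators in (1) are positive, so continuity follows by induction. The pairs $(x_i,\mu_X)$ are dense in $\Omega\times\mathcal P$: approximate $\mu$ by the empirical measure of a long sequence and append $x$. This gives the equality of errors.

(c) The value $\Phi_{k+1}(x,\mu)$ is a function of $\Phi_k(x,\mu)$ and $\mu$. ∎

## B Proof of Lemma 5

Let $G=\mathbb Z/p$ act by cyclic shifts on the space $\mathrm{Conf}_p(\mathbb R^d)$ of $p$-tuples of distinct points. Cohomology has coefficients in $\mathbb F_p$. We use two published results, both for $d\ge2$.

- $\mathrm{Conf}_p(\mathbb R^d)$ contains a finite regular cell complex $K$ of dimension $(d-1)(p-1)$ as an equivariant strong deformation retract (Blagojević and Ziegler, 2014, Section 3).
- The natural map $H^i(BG)\to H^i(\mathrm{Conf}_p(\mathbb R^d)/G)$ is injective for $i\le(d-1)(p-1)$ (Blagojević et al., 2015, Theorem 6.1; see also Cohen and Lusk, 1976).

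The complex $K$ is connected. For $p=2$ we take $K=\{(u,-u):u\in S^{d-1}\}$. Let $e\in H^{p-1}(BG)$ be the Euler class of $V_1(p)$. It is a nonzero multiple of a power of the polynomial generator of $H^*(BG)$, so all its powers are nonzero. In particular, $e^{d-1}\ne0$ on $K/G$.

**Construction.** Let $C_0$ be a point and $H_0$ the trivial group, and define

$$C_j=K\times C_{j-1}^p,\qquad H_j=H_{j-1}^p\rtimes G.$$

Here $G$ acts on $K$ and also shifts the $p$ factors. The action of $H_j$ is free by induction. Take $C=C_j$ and $H=H_j$. A point of $C$ assigns an element of $K$ to each internal vertex of the $p$-ary tree of depth $j$, and $H$ permutes the $q$ leaves. For $p=2$, $C$ is a product of $q-1$ spheres $S^{d-1}$, which gives Property 3.

For $u\in K$, let $\hat u$ be the translate and positive multiple of $u$ with $\sum_i\hat u_i=0$ and $\sum_i|\hat u_i|^2=1$. By compactness there is $\delta\in(0,2]$ such that $|\hat u_i-\hat u_{i'}|\ge\delta$ whenever $i\ne i'$. Put $\eta=\delta/32$. Place the leaf $(i_1,\dots,i_j)$ at

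$$\sum_{\ell=1}^jc_\ell\,\eta^\ell\,\hat u^{(i_1,\dots,i_{\ell-1})}_{i_\ell},$$

where the superscript names an internal vertex. This is continuous and equivariant. A fixed translation and rescaling places all the points in $\Omega$, or in any prescribed subcube. This defines $Y$.

**Property 1.** Work in the coordinates before rescaling. Suppose the paths to two leaves first differ at step $\ell$. The $\ell$-th terms differ by a vector of length between $\delta\eta^\ell$ and $4\eta^\ell$. The later terms contribute at most $8\eta^{\ell+1}=\delta\eta^\ell/4$ in total. The distance between the leaves is therefore in $[\delta\eta^\ell/2,\,8\eta^\ell]$.

These intervals are disjoint for different $\ell$, so the point set determines the tree. Assign to each vertex the centroid of the leaves below it. The squared distances from a vertex at depth $\ell-1$ to its children sum to $c_\ell^2\eta^{2\ell}$. This determines $c_\ell$.

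**Property 2.** Put $B_j=C_j/H_j$, a complex of dimension $(d-1)(p^j-1)$. Let $\xi_j$ be the Euler class of $V_{d-1}(p^j)$, which lies in that degree. We have $\xi_0=1$. Assume $\xi_{j-1}\ne0$.

There is a fibre bundle $B_j\to K/G$ with fibre $B_{j-1}^p$. There is also a splitting of representations

$$V_{d-1}(p^j)=V_{d-1}(p)\oplus V_{d-1}(p^{j-1})^{\oplus p}.$$

So $\xi_j$ is the product of the pullback of $e^{d-1}$ with a class that restricts to $\xi_{j-1}^{\otimes p}$ on the fibre. In the Serre spectral sequence, it is represented by $e^{d-1}\otimes\xi_{j-1}^{\otimes p}$ in the top row of the $E_2$ page.

Choose a linear functional $\lambda$ on the top cohomology of $B_{j-1}$ with $\lambda(\xi_{j-1})=1$. The monodromy permutes the tensor factors cyclically. No signs arise, because either $p=2$ or the degree is even. Hence $\lambda^{\otimes p}$ is a map of coefficient systems to $\mathbb F_p$. It sends our element to $e^{d-1}\neq0$, so the element is nonzero on $E_2$. No nonzero differential enters the top row. Thus $\xi_j\ne0$. ∎

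## C Proof of Theorem 4

Give $V_d(p)$ the quotient norm of $\|\cdot\|_\infty$, and let $S$ be its unit sphere. For $p=2$, the half-difference of the two columns identifies $V_k(2)$ with $(\mathbb R^k,\|\cdot\|_\infty)$.

Both parts use a family of inputs on which the first $p$ target columns have class $w$, and every $w\in S$ occurs. Let $\gamma_k\in V_D(p)$ be the class of the first $p$ tokens after $k$ layers. If the network does not fail, then $\|R\gamma_L-w\|<1$ throughout the family. This has three consequences.

- No $\gamma_k$ vanishes, by Claim 1(c).
- $R$ has a right inverse $R^+$. Otherwise its image in $V_d(p)$ would be a proper subspace, and some unit vector would be at distance $1$ from it.
- The segment from $\gamma_L$ to $R^+w$ avoids zero, as one sees by applying $R$.

### C.1 Part (a): polynomial division

Take $p=2$, $u\in S^{d-1}$ and $w\in S$. Read $u$ and $w$ as the coefficients of univariate polynomials of degree less than $d$. Append a zero to the $2d-1$ coefficients of their product, obtaining $c=(c',c'')\in\mathbb R^d\times\mathbb R^d$ with $\|c\|_\infty\le d$. With $\eta=1/(5d+5)$, set

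$$x_1=\tfrac14\mathbf 1+\eta(c'+u),\qquad x_2=\tfrac14\mathbf 1+\eta(c'-u),\qquad x_3=\dots=x_n=\tfrac34\mathbf 1+\eta c''.$$

The first two tokens lie in $(0,\frac12)^d$ and the rest lie in $(\frac12,1)^d$. So $(x_1,\mu_X)$ determines $u$ and $c$, and then $w$ by division. Claim 1(a) gives $F$ with $\|F\|_\infty\le1$ and $F(x_1,\mu_X)=w$. Take $f=f_F$.

Negating $(u,w)$ exchanges $x_1$ and $x_2$ and fixes the other tokens. Hence $F(x_2,\mu_X)=-w$, and every $\gamma_k$ is odd.

Suppose a network does not fail on $f$, and put $\rho=\max(hm,r)$. For each layer, $\gamma_k-\gamma_{k-1}$ lies in a fixed subspace of dimension at most $\rho$, namely the column space of $[W_O^1\cdots W_O^h]$ or of $W_2$. Write $\gamma_k-\gamma_{k-1}=B\beta$, with a fixed matrix $B$ and a continuous odd map $\beta$ into $\mathbb R^\rho$. The odd homotopy

$$\big(\gamma_{k-1}+tB\beta,\ t(1-t)\beta\big)\in\mathbb R^{D+\rho}$$

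joins $(\gamma_{k-1},0)$ to $(\gamma_k,0)$. It has no zero, since a zero with $0<t<1$ would give $\beta=0$ and then $\gamma_{k-1}=0$.

Concatenating gives a nowhere-zero odd homotopy from $\eta Eu$ to $R^+w$. One end depends only on $u$ and the other only on $w$. So it descends to an odd map from the join $S^{d-1}*S\cong S^{2d-1}$ to $\mathbb R^{D+\rho}\setminus\{0\}$. The Borsuk–Ulam theorem gives $D+\rho\ge2d$.

If the network is non-merging, replace $c$ by $tc$ in the input, for $0\le t\le1$. The first two tokens remain distinct, so their half-difference in the last hidden layer is odd and never zero. At $t=0$ it depends only on $u$. Following this homotopy by the segment to $R^+w$ gives an odd map $S^{2d-1}\to\mathbb R^D\setminus\{0\}$. Hence $D\ge2d$. ∎

### C.2 Part (b): arbitrary token-wise layers

We may take $D=2d-2$. Choose a prime $p$ with $6d<p<12d$, and put
$$j=4dp,\qquad q=p^j,\qquad n_0(d)=p+q+1.$$
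Take $G$ and $K$ from Appendix B, and $H,C,Y$ from Lemma 5. By translating and rescaling, place the points of all configurations in $K$ inside $[0,\frac13]^d$, and all clouds inside $[\frac23,1]^d$.

**The target.** The compact polyhedron $(K\times S)/G$ has dimension less than $2dp$, so it embeds in $[1,2]^j$. Let $c(u,w)$ be the resulting $G$-invariant map. For $(u,w,\tau)$ in $\Theta=K\times S\times C$, define the sequence of length $n$

$$X=\big(u_1,\dots,u_p,\ \ Y(c(u,w),\tau),\ \ \tfrac12\mathbf 1,\dots,\tfrac12\mathbf 1\big).$$

Let $\hat w$ be the representative of $w$ in which the maximum and minimum of each row sum to zero. It is continuous and equivariant in $w$, and $\|\hat w\|_\infty=1$.

The measure $\mu_X$ determines $c(u,w)$, hence the orbit of $(u,w)$. Since the $u_i$ are distinct, $(u_i,\mu_X)$ determines the column $\hat w_i$. Claim 1(a) gives $F$ with $\|F\|_\infty\le1$ and $F(u_i,\mu_X)=\hat w_i$.

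Take $f=f_F$, and suppose a network does not fail on it. Its maps $\gamma_k:\Theta\to V_D(p)\setminus\{0\}$ are $G$-equivariant and $H$-invariant. Regard $V_D(p)$ as a subspace of $V_{D+1}(p)$.

**Lemma 9.** *For each $k$, the maps $(\gamma_{k-1},0)$ and $(\gamma_k,0)$ are joined by a nowhere-zero $(G\times H)$-equivariant homotopy in $V_{D+1}(p)\oplus V_{d-1}(q)$.*

*Proof.* Let $T$ be layer $k$. For $(Z,a,b)\in\mathbb R^{D\times p}\times\mathbb R^D\times\mathbb R^D$, apply $T$ to the sequence made of $Z$, then $q$ copies of $a$, then $n-p-q$ copies of $b$. Let $\psi_1$ be the class of the first $p$ output columns, and let $\psi_0=[Z]$.

Let $U$ be the open set on which $\psi_0$ and $\psi_1$ are both nonzero. Since $p$ is prime and the columns of $Z$ are not all equal, $G$ acts freely on $U$. By the choice of $p$,

$$\dim U=D(p-1)+3D\le(D+1)(p-1)-2.$$

The right side is the connectivity of $V_{D+1}(p)\setminus\{0\}$. The maps $\psi_0,\psi_1$ are sections of a bundle with this fibre over the manifold $U/G$. All obstructions to a homotopy between them therefore vanish. So they are joined by a nowhere-zero $G$-homotopy in $V_{D+1}(p)$.

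If $T$ is an attention layer, let $\kappa:\Theta\to V_{d-1}(q)$ be the class of the stacked keys of the cloud tokens, padded with zero rows. If $T$ is token-wise, let $\kappa=0$. In both cases $\kappa$ is $G$-invariant and $H$-equivariant. Put $\Theta_0=\{\kappa=0\}$.

At a point of $\Theta_0$, consider the hidden tokens entering $T$. Let $Z$ be the first $p$ of them, $a$ the mean of the cloud tokens, and $b$ the common value of the rest. Replacing every cloud token by $a$ does not change the first $p$ outputs. This is immediate for a token-wise layer. For attention, the replacement preserves the common key of the cloud and the sum of its values in each head.

Thus $(Z,a,b)\in U$, and $\psi_0,\psi_1$ pull back to $\gamma_{k-1},\gamma_k$ on $\Theta_0$. The homotopy on $U$ pulls back to a nowhere-zero equivariant homotopy on $\Theta_0$.

By Tietze's theorem, extend it to $\Gamma:\Theta\times[0,1]\to V_{D+1}(p)$ with ends $\gamma_{k-1}$ and $\gamma_k$. Averaging over $G\times H$ makes $\Gamma$ equivariant without changing the prescribed values. Then $(\Gamma,\ t(1-t)\kappa)$ is the required homotopy: its second component vanishes only at the ends and over $\Theta_0$, where $\Gamma\ne0$. ∎

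**Finishing the proof.** Concatenate the homotopies of Lemma 9 and the segment from $\gamma_L$ to $R^+w$. The result starts at $E[u]$ and ends at $R^+w$. It therefore descends to a nowhere-zero equivariant map

$$(K*S)\times C\to V_{2d-1}(p)\oplus V_{d-1}(q).$$

Consequently $e^{2d-1}\times\xi_j=0$ on $(K*S)/G\times C/H$. We know that $\xi_j\neq0$. By the Künneth formula, we reach a contradiction once we show that $e^{2d-1}\ne0$ on $(K*S)/G$.

Use Borel cohomology $H_G^*$, which for free actions is the cohomology of the quotient. Let $\hat K$ be the cone on $K$ and let $B$ be the unit ball of $V_d(p)$. Then
$$K*S\cong(K\times B)\cup(\hat K\times S)\subset\hat K\times B.$$
Put $i=(d-1)(p-1)$. By the Thom isomorphism, every class in $H_G^{(2d-1)(p-1)}(\hat K\times B,\ K*S)$ is the product of some $\zeta\in H_G^i(\hat K,K)$ with the Thom class of $V_d(p)$. Its image in $H_G^*(\hat K\times B)=H^*(BG)$ is $\bar\zeta e^d$, where $\bar\zeta\in H^i(BG)$ restricts to zero on $K$.

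The second result quoted in Appendix B gives $\bar\zeta=0$. By the long exact sequence of the pair, $H^*(BG)\to H_G^*(K*S)$ is therefore injective in degree $(2d-1)(p-1)$. So $e^{2d-1}$ remains nonzero on the join, which is the desired contradiction. ∎
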